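# Causal Discovery at an Unknown Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series are recorded more slowly than the system evolves, and the ratio of the two speeds is often unknown. Rate-agnostic causal discovery searches for a fast causal graph and an undersampling rate that together reproduce the measured graph. We determine how many rates this search must try before it can reject a measured graph on $n$ variables. The answer lies between $g(n-1)$ and $g(n-1)+(n-1)^2$, where $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ is Landau's function. It falls to $\Theta(n^2)$ for aperiodic systems and to $\Theta(n)$ when every variable depends on its own past. We also prove that the rate-agnostic problem is NP-complete in all three settings. In the general setting, it is NP-hard even to tell whether the least consistent rate is at most $4$ or at least $g(n)^{1-\varepsilon}$. The main construction adapts an idea from semi-stationary time series, in which components with short individual periods have a very long joint period.

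## 1 Introduction

Causal discovery for time series usually assumes that one measurement is taken per causal step. This fails in applications such as fMRI, where neural activity is much faster than the scanner. If only every $u$-th step is recorded, indirect effects appear direct, and common causes at the skipped steps appear as confounders. See Danks and Plis (2013) and Hyttinen et al. (2016).

The rate $u$ is often unknown. Plis et al. (2015b) therefore introduced *rate-agnostic* structure learning: given the measured graph $H$, find a graph $G$ that produces $H$ at some rate. Constraint-based solvers, such as that of Abavisani et al. (2023), search a bounded range of rates. When the search fails, either the model is wrong or the range was too short. This raises two questions. How long must the range be, and how hard is the problem when the rate is not given?

We answer both with an idea of Gao et al. (2023). In their semi-stationary model, each component has its own period $\omega_j$, and the whole system has period $\Omega=\mathrm{LCM}(\omega_1,\dots,\omega_k)$. One residue class of time shows a single causal structure, whereas pooling the classes shows the union of the structures.

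An undersampled graph contains both views. Its directed edges show the single step $u$, and its bidirected edges pool the steps $1,\dots,u-1$. We design the pooled part so that component $j$ must run through $\omega_j$ phases, and the directed part so that it must return to its first phase. Every consistent rate is then a multiple of $\Omega$.

The contributions are:

- We determine the necessary range of rates up to an additive $(n-1)^2$, and hence up to a factor $1+o(1)$. It is superpolynomial.
- We determine its order under two common restrictions, aperiodicity and autocorrelation. As a consequence, the largest rate that a measured graph can identify uniquely is $\Theta(n^2)$.
- We prove NP-completeness for an unknown rate, and a nearly optimal inapproximability bound for the least consistent rate.

### 1.1 Related Work

Danks and Plis (2013) described how graphs change under undersampling and showed that the long-run behavior depends on greatest common divisors of cycle lengths. Plis et al. (2015a) gave a search procedure for a known rate. Plis et al. (2015b) allowed an unknown rate, abandoning a candidate once its sequence of undersampled graphs repeats. Hyttinen et al. (2016, 2017) and Abavisani et al. (2023) use constraint solvers, and the latter exploit aperiodicity to split the problem into strong components. Gong et al. (2015) take a parametric approach based on non-Gaussian noise.

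An upper bound of $g(n)+O(n^2)$ follows from classical results on Boolean matrix powers (Rosenblatt, 1957; Schwarz, 1970), and we claim no novelty for that observation. Those results follow one fixed graph, so they give no lower bound for our question. For example, a permutation can have $g(n)$ different powers, but each of them explains itself at rate $1$. A lower bound must exclude every graph at every smaller rate. We know of no earlier bound of this kind that grows with $n$.

For each fixed $u\ge2$, Hyttinen et al. derive NP-completeness from the theorem of Kutz (2004) on Boolean matrix roots. That argument concerns the directed edges. It does not cover an unknown rate, because directed edges alone are always explained by $u=1$.

Our proofs borrow several standard devices. The automorphism gadget is in the style of Lubiw (1981) and Cai, Fürer and Immerman (1992). Forcing the edges of a root with auxiliary vertices follows Motwani and Sudan (1994). The ring argument uses fooling sets, as in lower bounds for Boolean rank, and maximum cycle means (Karp, 1978).

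## 2 Undersampling: Hidden Periodicity of the Causal Structure

Section 2.1 defines the problem, and Section 2.2 lists the assumptions behind it.

### 2.1 Preliminaries

Write $[a,b]=\{a,\dots,b\}$. A *system graph* $G$ is a directed graph on $n$ variables, with self-loops allowed. An edge $i\to j$ means that $X^i_{t-1}$ is a parent of $X^j_t$. We write $G(x)$ for the set of children of $x$. The power $G^u$ has an edge $x\to y$ when $G$ has a walk of length exactly $u$ from $x$ to $y$.

**Definition 2.1 (*Measured Graph*; Danks and Plis, 2013).** The measured graph $G^{(u)}$ at rate $u\ge1$ has the directed edges of $G^u$. For $x\ne y$, it has a bidirected edge $x\leftrightarrow y$ when $x,y\in G^k(z)$ for some vertex $z$ and some $k\in[1,u-1]$. The pair $(G,u)$ *explains* $H$ if $G^{(u)}=H$.

In particular, a graph with a bidirected edge cannot be explained at rate $1$.

**Definition 2.2 (*Periodicity*).** The period of a strong component that contains a cycle is the greatest common divisor of its cycle lengths. If these periods are $\omega_1,\dots,\omega_k$, then
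$$\Omega(G)=\mathrm{LCM}(\omega_1,\dots,\omega_k),$$
with $\Omega(G)=1$ when $G$ has no cycle. Landau's function $g(N)$ is the largest LCM of positive integers whose sum is at most $N$.

**Definition 2.3 (*Rate Set and Cutoff*).** For a class $\mathcal C$ of system graphs, let
$$R_{\mathcal C}(H)=\{u: G^{(u)}=H\text{ for some }G\in\mathcal C\}.$$
The cutoff $U_{\mathcal C}(n)$ is the largest value of $\min R_{\mathcal C}(H)$ over all $n$-vertex graphs $H$ with $R_{\mathcal C}(H)\neq\emptyset$. We omit the subscript for the class of all system graphs.

The next definition supplies most of our examples.

**Definition 2.4 (*Seeded Graph*).** Let $\Gamma$ be a simple undirected graph on a set $V$, with at least one edge. Let $K_1,\dots,K_s$ be cliques of $\Gamma$, possibly empty, called *seeds*. The seeded graph $H(\Gamma,K)$ has vertex set $V\cup\{w_1,\dots,w_s\}$ and the following edges:

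- $x\to x$ for each $x\in V$;
- $w_j\to x$ for each $x\in K_j$;
- $x\leftrightarrow y$ for each edge $\{x,y\}$ of $\Gamma$.

### 2.2 Assumptions for Rate-Agnostic Discovery

**A1. Sufficiency:** $G$ and $H$ have the same variables, and there is no confounding at the system's own timescale.

**A2. First-Order Dynamics:** All effects have lag one, and $G$ does not change over time.

**A3. Regular Sampling:** Every $u$-th step is recorded, for one unknown $u$.

**A4. Oracle:** The measured graph $H$ is known exactly.

Assumptions **A1–A4** form the usual noiseless model of the works cited above, and they hold throughout. The next two are optional.

**A5. Aperiodicity:** $\Omega(G)=1$. We call this class $\mathrm{ap}$.

**A6. Autocorrelation:** Every vertex has a self-loop. We call this class $\mathrm{auto}$.

Note that **A6** implies **A5**.

## 3 Rate Search Algorithm

The following standard loop gives the cutoff its operational meaning.

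> **Algorithm 1: Rate search**
>
> 1. **Input:** a measured graph $H$, a class $\mathcal C$ and a bound $u_{\rm ub}$.
> 2. For $u=1,\dots,u_{\rm ub}$, ask an exact solver for $G\in\mathcal C$ with $G^{(u)}=H$. If it finds one, return $(G,u)$.
> 3. Return "no explanation".

**Overview of Algorithm 1.** A pair returned in line 2 is always valid. The answer in line 3 is correct for all $n$-vertex inputs exactly when $u_{\rm ub}\ge U_{\mathcal C}(n)$. The same holds for any exact method that considers only rates up to $u_{\rm ub}$.

### 3.1 Theoretical Guarantees

We state the two main theorems first, followed by four lemmas. Complete proofs are in the Appendix.

**Theorem 3.1.** For $n\ge6$,
$$g(n-1)\le U(n)\le g(n-1)+(n-1)^2.$$
Under **A5** and **A6**, respectively,
$$\left(\tfrac14-o(1)\right)n^2\le U_{\rm ap}(n)\le (n-1)^2+1,\qquad \left(\tfrac12-o(1)\right)n\le U_{\rm auto}(n)\le n.$$

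**Theorem 3.2.**

(a) For each of the three classes, deciding whether $R_{\mathcal C}(H)\ne\emptyset$ is NP-complete.

(b) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\min R(H)\le4$ from $\min R(H)\ge g(n)^{1-\varepsilon}$. This holds even when an explanation of $H$, with its rate in binary, is part of the input.

Part (b) is nearly optimal, since the upper bound of Theorem 3.1 approximates the least rate within a factor $g(n)+n^2$.

**Lemma 3.3.** Let $n\ge6$ and $H=G^{(u)}$.

(a) If $u>(n-1)^2$, then $G^{(u+\Omega(G))}=H$.

(b) If in addition $\Omega(G)>g(n-1)$, then $\min R(H)\le2n$.

*Proof sketch.* Part (a) follows from the eventual periodicity of Boolean powers. In part (b), the strong components must be cycles of coprime lengths. Their interactions saturate, and the cycles can then be run at another speed. ∎

**Lemma 3.4.** A rate $u$ belongs to $R(H(\Gamma,K))$ if and only if $\Gamma$ has an automorphism $\pi$ such that

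1. $\pi^u$ is the identity, and
2. for every edge $e$ of $\Gamma$, there is $k\in[1,u-1]$ such that $\pi^k(e)$ lies in a seed.

*Proof sketch.* The self-loops force any explanation to act on $V$ as a permutation. Bidirected edges can then arise only by moving the seeds along this permutation. ∎

**Lemma 3.5.** Let $\omega_1,\dots,\omega_k\ge2$ be pairwise coprime, with $k\ge2$ and product $\Omega$. For every $n\ge1+\sum_i\omega_i$, there is an $n$-vertex graph $H$ with
$$\{2\Omega,3\Omega,\dots\}\subseteq R(H)\subseteq\{\Omega,2\Omega,3\Omega,\dots\}.$$
If $k\ge3$, then also $\Omega\in R(H)$.

*Proof sketch.* Take a complete multipartite graph with one seed that meets each part once. The seed must visit every vertex, so the $i$-th part has period $\omega_i$. ∎

**Lemma 3.6.** Let $u$ be prime.

(a) Let $W$ be the ring $x\to x+1$ on $\mathbb Z_n$ with the additional chord $-1\to1$. If $n<u\le(n-1)(n-5)/4$, then $R(W^{(u)})=\{u\}$.

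(b) Let $L$ be the ring on $\mathbb Z_n$ with all self-loops added. If $n/3<u<n/2$, then $R_{\rm auto}(L^{(u)})=\{u\}$.

*Proof sketch.* Any explanation must itself move around the ring. Its fastest cycle then has a prescribed rational speed, which a cycle on at most $n$ vertices can attain only at rate $u$. ∎

**Corollary 3.7.** The largest $u$ such that $R(H)=\{u\}$ for some $n$-vertex graph $H$ lies between $(\frac14-o(1))n^2$ and $(n-1)^2$.

## 4 Case Study

Take ten variables in groups of sizes $2$, $3$ and $5$. Give each a self-loop, and join variables from different groups by bidirected edges. Add an eleventh variable that points to one member of each group.

The only directed cycles of this measured graph are self-loops. Yet every explanation contains cycles of lengths $2$, $3$ and $5$, and the consistent rates are exactly the multiples of $30$. Thus an aperiodic measured graph does not justify **A5**.

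Table 1 gives larger examples. Its entries follow from Lemmas 3.5 and 3.6 and involve no simulation.

**Table 1:** Least consistent rate, within each class, of an explicit measured graph.

| $n$ | Autocorrelated | Aperiodic | General | Periods in the general example |
|---|---|---|---|---|
| 20 | 7 | 71 | 420 | 3, 4, 5, 7 |
| 50 | 23 | 547 | 180,180 | 4, 5, 7, 9, 11, 13 |
| 100 | 47 | 2,351 | 232,792,560 | 5, 7, 9, 11, 13, 16, 17, 19 |

## 5 Conclusions

Without structural assumptions, no polynomial bound on the rate makes rate-agnostic causal discovery complete. The required bound is asymptotically $g(n-1)$. Aperiodicity and autocorrelation reduce it to quadratic and linear size, but the problem remains NP-complete. These are worst-case results for an exactly known measured graph. The leading constants under **A5** and **A6** remain open.

# Appendix

## A Known Results

Besides Bertrand's postulate and the prime number theorem, we use three published facts.

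**F1** (Rosenblatt, 1957; Schwarz, 1970). For every directed graph $G$ on $n$ vertices and every $u\ge(n-1)^2+1$, we have $G^{u+\Omega(G)}=G^u$.

**F2** (Landau, 1903). We have $\ln g(N)\sim\sqrt{N\ln N}$. Moreover, $g(N)$ is a product of powers of distinct primes, and these powers sum to at most $N$.

**F3** (Lovász, 1973). *Set splitting* is NP-complete. The input consists of triples $S_1,\dots,S_J\subseteq[1,m]$. The question is whether some $\xi\in\{0,1\}^m$ is nonconstant on every triple. We may assume that each element lies in a triple.

## B Upper Bounds

**Proof of Lemma 3.3(a).** The directed edges agree by **F1**.

For the bidirected edges, let $x\ne y$, and take two walks of the same minimal length $k$ from a common vertex to $x$ and $y$. At each of the steps $1,\dots,k$, the walks occupy two distinct vertices, since otherwise a later starting point would do. No unordered pair occurs twice, since otherwise the steps in between could be removed. Hence $k\le\binom n2\le(n-1)^2$, and the bidirected edges are the same at all rates above $(n-1)^2$. ∎

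**Proof of Lemma 3.3(b).** Each period $\omega_i$ is at most the size of its component, so $\sum_i\omega_i\le n$. As $\Omega(G)>g(n-1)$, the sum equals $n$. Thus these components cover all vertices, and each has period equal to its size. Such a component is a single directed cycle.

The cycle lengths are pairwise coprime. Otherwise some prime divides two of them. Dividing the one with the smaller or equal exponent by that prime would preserve the LCM and lower the sum, contradicting $\Omega(G)>g(n-1)$.

Let $\pi$ be the permutation formed by the cycles. Write $C\prec C'$ if the cycle $C'\neq C$ is reachable from the cycle $C$. This is a strict partial order. If $C\prec C'$, coprimality gives walks of every sufficiently large length from each vertex of $C$ to each vertex of $C'$.

By part (a), we may take $u$ arbitrarily large. Then $H$ has the following form.

- Its directed edges are $x\to\pi^u(x)$ and all edges from $C$ to $C'$ with $C\prec C'$.
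- Distinct vertices $y\in C'$ and $z\in C''$ have a bidirected edge exactly when some cycle $C$ satisfies $C\preceq C'$ and $C\preceq C''$, with at least one relation strict.

For the second item, suppose that $C\preceq C'$ and $C\prec C''$. A long walk from a vertex of $C$ to $y$ can be matched in length by a walk to $z$. Conversely, the cycle $C$ of a common ancestor satisfies both relations. If both are equalities, the two walks stay in $C$ and coincide.

Choose a prime $v$ with $n<v\le2n$. It is coprime to $\Omega(G)$, so some power $\sigma$ of $\pi$ satisfies $\sigma^v=\pi^u$. Let $B$ have the edges $x\to\sigma(x)$ and all edges from $C$ to $C'$ with $C\prec C'$.

Then $B^v$ has exactly the directed edges listed above. Every listed bidirected pair has a common parent in $B$. No other pair has a common ancestor at equal distance, by the converse argument just given. Hence $B^{(v)}=H$. ∎

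## C Hidden Periods

**Proof of Lemma 3.4.** Suppose that $\pi$ exists. Let $G$ have the edges $x\to\pi(x)$ for $x\in V$, and set $G(w_j)=\pi(K_j)$. Then $G^k(w_j)=\pi^k(K_j)$ for all $k\ge1$, so $G^u$ has the required directed edges.

The bidirected edges of $G^{(u)}$ are the pairs inside $\pi^k(K_j)$ for $k\in[1,u-1]$. All of them are edges of $\Gamma$. Every edge $e$ occurs, because $\pi^k(e)\subseteq K_j$ implies $e\subseteq\pi^{u-k}(K_j)$.

Conversely, let $(G,u)$ explain $H(\Gamma,K)$. Each $x\in V$ lies on a closed walk of length $u$. Every vertex reachable from $x$ is therefore the end of a walk of length $u$. It has an incoming directed edge in $H(\Gamma,K)$, so it lies in $V$.

Let $a,b$ be children of $x\in V$. Take a closed walk of length $u$ at $a$, and let $a'$ be its vertex after $u-1$ steps. Then $a'\in G^u(x)=\{x\}$. Consequently $b\in G^u(a)=\{a\}$. Thus $x$ has exactly one child $\pi(x)$, and $\pi^u$ is the identity on $V$.

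Let $e$ be an edge of $\Gamma$. Then $e\subseteq G^k(z)$ for some $z$ and some $k\in[1,u-1]$. Walks starting in $V$ do not branch, so $z=w_j$ for some $j$. Extending both walks gives $\pi^{u-k}(e)\subseteq G^u(w_j)=K_j$, which is condition 2.

Finally, $\pi(e)\subseteq G^{k+1}(w_j)$. If $k+1<u$, then $\pi(e)$ is a bidirected edge. If $k+1=u$, it lies in the clique $K_j$. In both cases it is an edge of $\Gamma$, so the permutation $\pi$ is an automorphism. ∎

**Proof of Lemma 3.5.** Let $\Gamma$ be complete multipartite with parts $C_i$ of size $\omega_i$. Let $K_1$ contain one vertex $o_i$ from each part. Add empty seeds until $H=H(\Gamma,K)$ has $n$ vertices.

Let $u\in R(H)$, with $\pi$ as in Lemma 3.4. The parts have different sizes, so $\pi$ preserves each of them. Every $x\in C_i$ lies on an edge, so some power of $\pi$ sends $x$ to $o_i$. Hence $\pi$ is a single cycle on $C_i$, and $\omega_i$ divides $u$. Therefore $\Omega$ divides $u$.

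Conversely, let $\pi$ rotate every part. By the Chinese remainder theorem, an edge between $C_i$ and $C_j$ is sent to $\{o_i,o_j\}$ by a power of $\pi$ with exponent in $[1,\omega_i\omega_j]$. Lemma 3.4 thus applies to every multiple of $\Omega$ that exceeds all the products $\omega_i\omega_j$ with $i\ne j$. These multiples include $2\Omega,3\Omega,\dots$, and also $\Omega$ when $k\ge3$. ∎

## D Rings

All vertex arithmetic in this section is modulo $n$. For a graph $B$ with edge weights, let $\mu(B)$ be the largest mean weight of a simple cycle. Every walk decomposes into simple cycles and a path. Hence the heaviest walk of length $k$ has weight $k\mu(B)+O(1)$ as $k\to\infty$.

**Lemma D.1.** Let $B^v=A$ on $\mathbb Z_n$, and let $2Q<n$. Suppose that there are $s,a\in\mathbb Z_n$ such that:

- every edge of $A$ is $x\to x+s+j$ with a weight $j\in[0,Q]$, and weight $0$ occurs;
- every edge of $B$ is $x\to x+a+d$ with a weight $d\in[0,Q]$, and every $x\to x+a$ is an edge.

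Then $\mu(B)=\mu(A)/v$.

*Proof.* Take a walk in $B$ from $x$ with weights $d_1,\dots,d_v$. For $i\in[0,v]$, follow its first $i$ edges and then $v-i$ edges of weight zero. This gives an edge of $A$, of some weight $j_i$.

The integer $j_i-j_{i-1}-d_i$ is divisible by $n$ and lies in $[-2Q,Q]$, so it is zero. Thus $j_v=j_0+\sum_i d_i$. Here $j_0\equiv va-s$ does not depend on the walk. Some edge of $A$ has weight zero, so $j_0=0$.

It follows that the heaviest walk of length $kv$ in $B$ has the same weight as the heaviest walk of length $k$ in $A$. Let $k\to\infty$. ∎

**Proof of Lemma 3.6(a).** Write $u=q(n-1)+r$ with $0\le r\le n-2$. Since $u>n$ is prime, we have $q\ge1$ and $r\ge1$. Put $Q=q+1$. The upper bound on $u$ gives $4Q<n$.

A walk of length $u$ from $x$ that uses the chord $j$ times ends at $x+u+j$. The first opportunity to use the chord comes at a step $f(x)\in[1,n]$, and each value of $f$ occurs. After each use, the next opportunity comes $n-1$ steps later. Therefore $A=W^u$ satisfies
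$$A(x)=x+u+[0,q_x],$$
where $q_x=q+1$ if $f(x)\le r$ and $q_x=q$ otherwise. Both values occur.

Weight each edge of $A$ by its number $j$ of chords. A long walk in $W$ can use the chord once every $n-1$ steps and no more often, so $\mu(A)=u/(n-1)$.

Let $(B,v)$ explain $W^{(u)}$. Since $0\leftrightarrow1$, we have $v\ge2$.

*Step 1: each set $B(y)$ lies in a short arc.* For a vertex $y$, define the rectangle
$$\{x:y\in B^{v-1}(x)\}\times B(y).$$
The union of these $n$ rectangles is the edge set of $A$. Call the $n$ edges $(x,x+u)$ *corners*.

If one rectangle contains the corners of $x$ and $x'$, then both $x'-x$ and $x-x'$ lie in $[0,Q]$, so $x=x'$. Hence rectangles and corners are in bijection. Let $\lambda(y)$ be the head of the corner in the rectangle of $y$. Then $\lambda$ is a permutation, and
$$\lambda(y)\in B(y)\subseteq\lambda(y)+[0,Q].\tag{1}$$

*Step 2: $\lambda$ is a rotation.* We have $B(A(x))=A(B(x))$, since both equal $B^{v+1}(x)$. By (1), this set contains $\lambda(x)+u$ and lies in $\lambda(x)+u+[0,2Q]$. In particular,
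$$\lambda(y)\in\lambda(x)+u+[0,2Q]\quad\text{for all }y\in A(x).\tag{2}$$

Choose $y_x\in A(x)$ with $\lambda(x)+u\in B(y_x)$. By (1), (2) and $3Q<n$,
$$\lambda(y_x)=\lambda(x)+u.\tag{3}$$

We cannot have both $y_x\in A(x+1)$ and $y_{x+1}\in A(x)$. Otherwise (2) and (3) would put both $\lambda(x)-\lambda(x+1)$ and its negative in $[0,2Q]$. As $4Q<n$, this contradicts the injectivity of $\lambda$.

Write $y_x=x+u+c_x$ with $c_x\in[0,q_x]$. Suppose that $c_x\ge1$ for some $x$. Then $y_x\in A(x+1)$, because $0\le c_x-1\le q$. Hence $y_{x+1}\notin A(x)$, which gives $c_{x+1}\ge q_x\ge1$.

Repeating this around the ring yields $q_{x+1}\ge c_{x+1}\ge q_x$ for all $x$. Then $q_x$ is constant, a contradiction. So every $c_x$ is zero, and (3) becomes $\lambda(x+u)=\lambda(x)+u$. Since $u$ is coprime to $n$, we obtain $\lambda(x)=x+a$ for a constant $a$.

*Step 3: the rate.* By (1) and Step 2, Lemma D.1 applies and gives
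$$\mu(B)=\frac{u}{v(n-1)}.$$
The reduced denominator is $(n-1)v/\gcd(u,v)$. It is at most $n$, because $\mu(B)$ is a mean of at most $n$ integers. Thus $v$ divides $u$. As $u$ is prime and $v\ge2$, we conclude that $v=u$. ∎

**Proof of Lemma 3.6(b).** Here $A=L^u$ satisfies $A(x)=x+[0,u]$. Weight each edge by its displacement, so that $\mu(A)=u$.

Let $(B,v)$ explain $L^{(u)}$, where $B$ has all self-loops. There are bidirected edges, so $v\ge2$. The self-loops give $B\subseteq A$. Lemma D.1 with $s=a=0$ and $Q=u$ now yields $\mu(B)=u/v$.

A simple cycle attaining this mean has some length $\ell\le n$. Its total displacement is $jn$ for an integer $j$, so $u\ell=vjn$. The prime $u$ does not divide $n$, because $2u<n<3u$. Hence $\ell=n$ and $u=vj$, which forces $v=u$. ∎

## E Proof of the Cutoff Theorem

**Proof of Theorem 3.1.** Let $H=G^{(u)}$. By Lemma 3.3(a), the same $G$ explains $H$ at a rate of at most $(n-1)^2+\Omega(G)$. This proves the aperiodic upper bound. It also proves the general upper bound when $\Omega(G)\le g(n-1)$. In the remaining case, either $u\le(n-1)^2$, or Lemma 3.3(b) gives a rate of at most $2n\le(n-1)^2$.

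Under **A6**, every vertex reachable from $x$ is reachable in exactly $k$ steps for each $k\ge n-1$. Hence $G^{(u)}=G^{(n)}$ for all $u\ge n$.

For the general lower bound, factor $g(n-1)$ as in **F2**. There are at least two factors, because $g(5)=g(6)=6$ and $g(N)\ge2(N-3)>N$ for $N\ge7$. Lemma 3.5 then gives $U(n)\ge g(n-1)$.

The graph $W$ is strongly connected and has cycles of lengths $n$ and $n-1$, so it satisfies **A5**. The graph $L$ satisfies **A6**. By the prime number theorem, the intervals in Lemma 3.6 contain primes of size $(\frac14-o(1))n^2$ and $(\frac12-o(1))n$. These give the other two lower bounds. ∎

**Proof of Corollary 3.7.** The lower bound follows from Lemma 3.6(a). If $R(H)$ contains a rate above $(n-1)^2$, then it is infinite by Lemma 3.3(a). ∎

## F Computational Complexity

This section proves Theorem 3.2. Both reductions start from a set splitting instance, as in **F3**.

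### F.1 Membership in NP

Guess $G$ and $u$. By Theorem 3.1 and **F2**, the rate needs only polynomially many bits. Compute $G^u$ by repeated squaring. By the proof of Lemma 3.3(a), the bidirected edges require only the powers $G^k$ with $k\le\min\{u-1,\binom n2\}$. Assumptions **A5** and **A6** can be checked in polynomial time.

### F.2 General System Graphs

Let $N=m+J$ and $M=N^4$. Factor $g(M)=\omega_1\cdots\omega_k$ as in **F2**. The factors can be found in polynomial time by a knapsack recursion over the primes up to $M$. They are distinct, so $k\le\sqrt{2M}$.

**The graph.** Construct $\Gamma$ as follows.

1. Each element $i$ has a class of two vertices $e_{i,0},e_{i,1}$.
2. Each triple $S_j$ has a class of eight *triple vertices* $t_{j,\alpha}$, with $\alpha\in\{0,1\}^{S_j}$. Join $t_{j,\alpha}$ to $e_{i,\alpha_i}$ for each $i\in S_j$.
3. Number the classes $1,\dots,N$. For class $h$, add a *tag* adjacent to all its members and to $h$ new leaves.
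4. Add disjoint cliques $C_1,\dots,C_k$, called *clocks*, with $|C_i|=\omega_i$ and a marked vertex $o_i\in C_i$. Join every clock vertex to every triple vertex.

Let $Z$ be the set of vertices $t_{j,\alpha}$ with $\alpha$ constant. The seeds are:

- every edge with no endpoint in a clock;
- $C_i\cup\{t\}$ for every $i$ and every triple vertex $t\notin Z$;
- $\{o_i,t\}$ for every $i$ and every $t\in Z$.

The only edges in no seed join an unmarked clock vertex to $Z$. Put $H=H(\Gamma,K)$. It has $n\le M+O(N^2+Nk)=M+O(M^{3/4})$ vertices. By **F2**, we have $g(M)\ge g(n)^{1-\varepsilon}$ for all sufficiently large instances.

**Automorphisms.** The leaves are the only vertices of degree one, and different tags have different numbers of leaves. Every automorphism therefore fixes the tags and preserves each class. It also preserves each clock, since the clocks have different sizes.

On the element classes, it acts by $e_{i,b}\mapsto e_{i,b+\xi_i}$ for some $\xi\in\{0,1\}^m$, with addition modulo two. Adjacency then forces $t_{j,\alpha}\mapsto t_{j,\alpha+\xi|_{S_j}}$. Conversely, every $\xi$, together with any permutations of the individual clocks, defines an automorphism that fixes the leaves.

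**An explanation always exists.** Rotate each clock and fix all other vertices. The $g(M)$-th power of this map is the identity, which handles the edges that lie in a seed. Every other edge enters a seed when its clock endpoint reaches the marked vertex. Lemma 3.4 gives an explicit explanation at rate $2g(M)$, which we attach to the input.

**Splittable instances.** Let $\xi$ split every triple, and let $\pi$ be the corresponding involution that fixes all clock vertices. Then $\pi(Z)\cap Z=\emptyset$. Hence $\pi$ sends every edge between a clock and $Z$ into a seed of the second type. Every other edge lies in a seed of the first or second type and is fixed by $\pi^2$. By Lemma 3.4, $4\in R(H)$.

**Unsplittable instances.** Let $u\in R(H)$, with $\pi$ as in Lemma 3.4. Its vector $\xi$ is constant on some $S_j$. The orbit of $t=t_{j,000}$ therefore stays inside $Z$.

For $x\in C_i$, the edge $\{x,t\}$ can then enter a seed only when $x$ is sent to $o_i$. Thus $\pi$ is a single cycle on every clock, and $g(M)$ divides $u$. This proves part (b).

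Now delete the seeds of the third type. Splittable instances still have rate $4$. In an unsplittable instance, the edge $\{x,t\}$ never enters a seed, so the rate set is empty. This proves part (a) for the general class.

### F.3 Aperiodic and Autocorrelated System Graphs

Define a directed graph $G_0$ with a vertex $e_i$ for each element, a vertex $s_j$ for each triple, and five vertices $a,b,c,d,h$. Its edges are
$$a\to h,\quad h\to c,\quad a\to d,\quad b\to c,$$
$$c\to e_i\ \text{ and }\ d\to e_i\ \text{ for all } i,\qquad e_i\to s_j\ \text{ for } i\in S_j.$$

Add a mirror copy with all arrows reversed. It shares the vertices $e_i$ and has new vertices $\bar a,\bar b,\bar c,\bar d,\bar h,\bar s_j$. Finally, add a vertex $z$ that points to every vertex, and add all self-loops.

Let $H$ have all bidirected edges, the directed edges of $G_0^2$, and the extra edges
$$h\to\bar c,\quad h\to\bar d,\quad h\to s_j,\qquad c\to\bar h,\quad d\to\bar h,\quad\bar s_j\to\bar h\qquad(1\le j\le J).$$
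Reachability in $G_0$ is a partial order, and every directed edge of $H$ respects it.

**Splittable instances.** Given a splitting $\xi$, add to $G_0$ the edge $h\to e_i$ when $\xi_i=0$, and the edge $e_i\to\bar h$ when $\xi_i=1$. Call the result $G$.

The new walks of length at most two give all the extra edges, because each triple contains both colors. They also give edges $h\to e_i$, $a\to e_i$ and their mirror images, which are already in $G_0^2$. They give nothing else, since no $e_i$ receives both new edges. The vertex $z$ supplies all bidirected edges. Hence $G^{(2)}=H$, and $G$ satisfies **A6** and therefore **A5**.

**The converse.** Let $(B,v)$ explain $H$, with $B$ aperiodic. Then $v\ge2$. Every vertex has a self-loop in $H$, so it lies on a cycle of $B$.

An aperiodic strong component has walks of all large lengths between any two of its vertices, so it remains strongly connected in $B^v$. The strong components of $H$ are single vertices. Hence $B$ has all self-loops, and $B\subseteq B^v$.

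Every edge $x\to y$ of $H$ thus comes from a walk in $B$ through vertices between $x$ and $y$ in the partial order. No vertex lies strictly between the endpoints of
$$a\to h,\qquad b\to c,\qquad c\to e_i,\qquad e_i\to s_j\ \ (i\in S_j),$$
so all these edges belong to $B$.

Since $b\to s_j$ is absent from $H$, we get $v=2$ and $c\to s_j\notin B$. Since $a\to s_j$ is absent from $H$, we get $h\to s_j\notin B$. The edge $h\to s_j$ of $H$ must therefore come from a walk $h\to e_i\to s_j$ in $B$, with $i\in S_j$. By symmetry, $B$ also contains $e_{i'}\to\bar h$ for some $i'\in S_j$.

No element has both kinds of edge, because $h\to\bar h$ is absent from $H$. Setting $\xi_i=0$ exactly when $h\to e_i$ is in $B$ therefore splits every triple. This proves part (a) for both restricted classes and completes the proof of Theorem 3.2. ∎
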